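# The Optimal Copy Complexity of the Hermitian Chain Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central theorem of Cong and Duan's quantum discriminant analysis prepares the state proportional to $GG^\dagger$, where $G=f_k(A_k)\cdots f_1(A_1)$, from copies of unknown $N\times N$ density matrices $A_j\succeq I/\kappa$. Let $R$ be the product of the ratios $\max|f_j|/\min|f_j|$, which is typically exponential in $k$. At error $\epsilon$, their cost scales as $R^2/\epsilon^3$, and singular value transformation lowers this to $R^2/\epsilon$. We show that $O(N\kappa R/\sqrt\epsilon)$ expected copies of each input suffice, where necessarily $N\le\kappa$. For chains whose ratios are at least 2, we determine the worst-case total to be
$$\Theta\big(N\kappa R\min\{R,\epsilon^{-1/2}\}\big)$$
for large $R$, $\kappa\ge4N$, and all small $\epsilon\ge2^{-N}R^{-2}$. Below this range our cost grows only logarithmically in $1/\epsilon$. With state-preparation oracles in place of copies, we reduce the dependence on $R$ from linear to the optimal $\sqrt R$, at the price of a factor $N$.

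## I. Introduction

Many methods of data analysis lead to a product of functions of noncommuting matrices. In Fisher's discriminant analysis, for example, the projection directions are obtained from $S_B^{1/2}S_W^{-1}S_B^{1/2}$, where $S_B$ and $S_W$ are the scatter matrices. Cong and Duan [1] formulated the general task as the *Hermitian chain product*. They solved it by combining the linear systems algorithm [2] with density matrix exponentiation [3]. Their routine was reused in later work [4], and its application has a classical analogue in a different input model [5].

The main expense is postselection. If $r_j$ is the ratio of the largest to the smallest value of $|f_j|$, the whole chain may succeed with probability only $R^{-2}$, where $R=\prod_jr_j$. Quantum singular value transformation (QSVT) [6] improves the precision, and amplitude amplification reduces the number of rounds to $R$. However, simulating $q$ oracle calls from copies costs about $q^2/\epsilon$ copies [7–9], which restores the factor $R^2$. The factor $1/\epsilon$ is unavoidable for density matrix exponentiation [10]. A similar product of norms governs time-marching algorithms [11]. Recent work on transforming unknown states studies block-encodings of one state, functions of a pair, and the advantage of coherent processing [12–14]. For general chains, the QSVT bounds are the best earlier ones that we know.

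We show that neither $R^2$ nor $1/\epsilon$ is the true cost. In the table, $A_j\succeq I/\kappa_j$, so that $N\le\kappa_j$.

| Method | Resource | Total cost |
|---|---|---|
| Cong and Duan [1] | copies | $O\big(\epsilon^{-3}(R^2/r_1)\sum_j\kappa_j^2\big)$ |
| QSVT from copies [6–9] | copies | $\tilde O\big(\epsilon^{-1}R^2(\sum_j\kappa_j)^2\big)$ |
| **Theorem 1** | copies | $O\big(\epsilon^{-1/2}R\sum_jN\kappa_j\big)$ |
| QSVT [6] | oracle calls | $\tilde O\big(R\sum_j\kappa_j\big)$ |
| **Theorem 3** | oracle calls | $\tilde O\big(\sqrt R\sum_jN\kappa_j\big)$ |

Theorem 2 shows that Theorem 1 is optimal among all quantum protocols.

Several of our tools are borrowed. We use the unbiased tomography estimators of [15–17] and the standard device of truncating a series at a random order (see [18]). The lower bound adapts the van Trees argument [19] and uses an estimate of O'Donnell and Wright [20]. Its underlying obstruction, the cost of producing a nearly pure state from full-rank inputs, is related to Marvian's work [21]. Our contributions are a bias correction that preserves positivity along the whole chain, its analysis from both ends of the chain, and an operator-valued lower bound that matches it.

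Section II reviews the problem. Section III gives the algorithm for copies and its complexity, and Sec. IV treats oracles. Section V discusses what remains open. The longer proofs are in the appendices.

## II. Review of the Hermitian Chain Product

Let $A_1,\dots,A_k$ be unknown density matrices on $\mathbb C^N$, with $N\ge2$, and let $f_1,\dots,f_k$ be known real functions. The target is
$$\tau=\frac{GG^\dagger}{\operatorname{tr}GG^\dagger},\qquad G=f_k(A_k)\cdots f_1(A_1).\tag{1}$$
A protocol requests copies of the $A_j$, possibly adaptively, and outputs one register. It has *error* $\epsilon$ if, for every allowed input, the state of that register is within trace distance $\epsilon$ of $\tau$. This state is averaged over the protocol's measurement outcomes. As usual for repeat-until-success methods, we count the expected number of copies.

The algorithm of [1] starts from $I/N$ and applies each $f_j(A_j)$ by phase estimation and postselection. Its Theorem 1 bounds the time by the first row of the table, multiplied by the time to construct one copy.

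In [1], $\kappa_j$ is described as the ratio of the extreme eigenvalues of $A_j$. Phase estimation actually requires the eigenvalues to lie in $[1/\kappa_j,1]$, and this is how [1] applies the theorem. We use this second meaning. The first is untenable: Theorem 2 gives inputs with eigenvalue ratio at most 2 that require $\Omega(N^2)$ copies for fixed $k$ and $\epsilon$.

## III. Chain Product Algorithm: Copies of the Inputs

### Assumptions and Initialization

The spectrum of $A_j$ lies in a known interval $\mathcal I_j=[1/\kappa_j,u_j]\subset(0,1]$. The function $f_j$ has no zero there, so we may take it to be positive. Let $r_j>1$ be a known upper bound on $\max_{\mathcal I_j}f_j/\min_{\mathcal I_j}f_j$, and put $R=\prod_jr_j$.

We make the Taylor series hypothesis of [1] quantitative. For $0<\gamma\le1$, call the chain *$\gamma$-regular* if each $\ln f_j$ is holomorphic near
$$\Omega_j=\{xe^{s+it}:x\in\mathcal I_j,\ |s|,|t|\le\gamma\}$$
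and satisfies $|z(\ln f_j)'(z)|\le\gamma^{-1}\ln r_j$ on $\Omega_j$. Any chain of positive real-analytic functions is $\gamma$-regular for some $\gamma$. Every real power $x^\alpha$ qualifies with $\gamma=1/2$ when $u_j\kappa_j\ge2$.

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change between occurrences. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The notation $\tilde O$ hides polylogarithms of $k,N,\max_j\kappa_j,R$ and $1/\epsilon$.

We first subdivide the chain. Replace $f_j$ by $m_j=\lceil\log_2r_j\rceil$ equal *pieces* $(f_j/\min f_j)^{1/m_j}$. Up to a scalar, which does not affect $\tau$,
$$G=F_m\cdots F_1,\qquad F_i=g_i(A_{j(i)}),\qquad I\preceq F_i\preceq e^{\ell_i}I,$$
where $\ell_i=(\ln r_{j(i)})/m_{j(i)}\le\ln2$. If $r_{j(i)}\ge2$, then $\ell_i\ge\frac12\ln2$. Regularity gives $|\ln g_i|\le3\ell_i$ on $\Omega_{j(i)}$, and hence
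$$|g_i-1|\le C\ell_i\quad\text{on }\Omega_{j(i)}.\tag{2}$$
Define
$$a_i=e^{\ell_1+\dots+\ell_i},\qquad b_i=R/a_i,\qquad s_i=\min\{a_i,b_i\}\le\sqrt R.$$
For $y,\alpha>0$, comparison with $\int e^{-\alpha|t-\ln y|}dt$ over the intervals $[\ln a_{i-1},\ln a_i]$ gives
$$\sum_i\ell_i\min\{a_i/y,\ y/a_i\}^\alpha\le2^{\alpha+1}/\alpha.\tag{3}$$
In particular, $\sum_i\ell_is_i\le C\sqrt R$ and $\sum_i\ell_i\sqrt{s_i}\le CR^{1/4}$.

### Approach

An error in one factor can be moved to either end of the chain. By choosing the better end, we amplify it by at most $\sqrt R$.

**Lemma 1:** *Let $P_i=F_i\cdots F_1$ and $Q_i=F_m\cdots F_{i+1}$, and let $i_0\ge0$ be the last index with $a_{i_0}\le\sqrt R$. For any matrices $\Delta_i$, the product $G'=(F_m+\Delta_m)\cdots(F_1+\Delta_1)$ satisfies*
$$G'=(I+E_m)\cdots(I+E_{i_0+1})\;G\;(I+E_{i_0})\cdots(I+E_1),\tag{4}$$
*where $E_i=P_i^{-1}\Delta_iP_{i-1}$ for $i\le i_0$, and $E_i=Q_i\Delta_iQ_{i-1}^{-1}$ for $i>i_0$. Consequently,*
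$$\|G'-G\|_F\le\big(e^{\sum_is_i\|\Delta_i\|}-1\big)\|G\|_F.$$

*Proof.* The matrix $I+E_i$ equals $P_i^{-1}(F_i+\Delta_i)P_{i-1}$ or $Q_i(F_i+\Delta_i)Q_{i-1}^{-1}$. Since $G=Q_{i_0}P_{i_0}$, the product in (4) telescopes. We have $\|P_i\|\le a_i$ and $\|Q_i\|\le b_i$, and both inverses have norm at most 1. Thus $\|E_i\|\le s_i\|\Delta_i\|$, and expanding (4) gives the bound. ∎

Each piece can be estimated with exponentially small bias. Appendix B proves the following.

**Lemma 2:** *Let $F=g(A)$ be a piece with parameters $\ell$ and $\kappa$, and put $(h,d)=(\kappa,N)$. For $\nu\ge d$ and $0<\eta\le1$, a measurement of an expected $O(h\nu)$ copies of $A$ returns a classical Hermitian matrix $\hat F$ such that*

*(a) $e^{-\eta\ell}I\preceq\hat F\preceq e^{(1+\eta)\ell}I$ for every outcome;*

*(b) $\mathbb E\exp\big(c\nu\|\hat F-F\|^2/\ell^2\big)\le e^{Cd}$;*

*(c) $\|\mathbb E\hat F-F\|\le\ell\,e^{Cd-c\nu\eta^2}$.*

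*With single-copy measurements, the same holds for $(h,d)=(N\kappa^2,\ln2N)$.*

For two independent estimates $F'$ and $F''$, the matrix $\frac12(F'WF''+F''WF')$ is a nearly unbiased estimate of $FWF$. It equals $MWM-DWD$, where $M=(F'+F'')/2$ and $D=(F'-F'')/2$. The final matrix must be positive if we are to prepare it as a state. We therefore omit the subtraction when $D$ is too large.

This explains the rate. If $\|D\|\approx\delta$ at position $i$, the subtraction is safe when $a_i\delta\ll1$. Otherwise, omitting it costs about $b_i^2\delta^2\lesssim a_i^2b_i^2\delta^4=R^2\delta^4$. So $\delta^{-2}\approx R/\sqrt\epsilon$ should suffice, and Appendix A proves that it does.

### Implementing the Hermitian chain product

Write $\ln_+x=\max\{0,\ln x\}$. For a large constant $C_1$, set
$$S=\min\{R,\sqrt R\,\epsilon^{-1/4}\},\qquad\Lambda=C_1\Big(d+\ln_+\frac1{\epsilon R^2}\Big),\qquad\eta=\frac1{\ln(eR)},$$
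$$w_i=\min\{a_i/S,\ S/a_i\},\qquad\nu_i=\Lambda S^2w_i,\qquad t_i=\frac{\ell_iw_i^{1/4}}{20a_i}.$$

> **Algorithm 1: Hermitian Chain Product from Copies**
>
> One *trial* consists of Steps 1 and 2.
>
> *Step 1:* For each $i$, draw two independent estimates $F_i',F_i''$ from Lemma 2 with parameters $\nu_i,\eta$. Put $M_i=(F_i'+F_i'')/2$ and $D_i=(F_i'-F_i'')/2$. Let $\chi_i=1$ if $\|D_i\|\le t_i$, and $\chi_i=0$ otherwise.
>
> *Step 2:* Starting from $W_0=I$, compute $W_i=M_iW_{i-1}M_i-\chi_iD_iW_{i-1}D_i$.
>
> *Step 3:* Run one preliminary trial and set $\hat{\mathcal Z}=2\|M_m\cdots M_1\|_F^2$.
>
> *Step 4:* Run fresh trials, accepting each with probability $\min\{1,\operatorname{tr}W_m/\hat{\mathcal Z}\}$. At the first acceptance, prepare $W_m/\operatorname{tr}W_m$. After $\lceil3\ln(2/\epsilon)\rceil$ rejections, prepare $I/N$.

**Theorem 1:** *For every $\gamma$-regular chain and $0<\epsilon<1$, Algorithm 1 prepares the state (1) with error $\epsilon$. The expected number of copies of $A_j$ is*
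$$O\Big(\kappa_j\Big(N+\ln_+\frac1{\epsilon R^2}\Big)\,R\min\{R,\epsilon^{-1/2}\}\Big),\tag{5}$$
*which is always $O(N\kappa_jR/\sqrt\epsilon)$. If every $r_j\ge2$, then (5), with $\max_j\kappa_j$ in place of $\kappa_j$, bounds the total over all $j$.*

Since $N\le\kappa_j$ and $R\le R^2/r_1$, this copy bound is at least as good as that of [1] for all parameter values. It saves a factor of at least $r_2\cdots r_k\,\epsilon^{-5/2}$.

### Algorithmic Complexity

The following lower bound is proved in Appendix C.

**Theorem 2:** *There are absolute constants $c,\epsilon_0,k_0>0$ with the following property. Let $k\ge k_0$, $R=2^k$ and $0<\epsilon\le\epsilon_0$. Suppose that either $N\ge3$ and $\kappa\ge4N$, or $N$ is even and $\kappa=2N$. Then there is a $\frac12$-regular chain of length $k$, with all $r_j=2$ and $\kappa_j\le\kappa$, for which every protocol of error $\epsilon$ uses at least*
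$$c\,N\kappa R\min\{R,\epsilon^{-1/2}\}$$
*expected copies on some input. When $\kappa=2N$, this holds even if every $A_j$ is promised to have eigenvalue ratio at most 2.*

Theorems 1 and 2 thus agree up to a constant, jointly in $N,\kappa,R$ and $\epsilon$, whenever $\epsilon\ge2^{-N}R^{-2}$.

Theorem 1 counts copies and uses collective measurements. Simpler measurements give a running time with the same dependence on $R$ and $\epsilon$, up to logarithms.

**Corollary 1:** *Suppose one copy can be constructed in time $t_{\rm prep}\ge1$. Count classical arithmetic, and evaluations of the $g_i$ and their derivatives, at unit cost. Then (1) can be prepared with error $\epsilon$ in expected time*
$$\tilde O\Big(t_{\rm prep}\,N\sum_j\kappa_j^2\;R\min\{R,\epsilon^{-1/2}\}\Big)+(k+\log R)\operatorname{poly}(N).$$

### Large feature spaces

In applications, the inputs may occupy a small subspace of an exponentially large space. The size of that space does not affect the number of copies (Appendix D).

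**Corollary 2:** *Suppose the inputs are $VA_jV^\dagger$, where $V:\mathbb C^N\to\mathcal H$ is an unknown isometry and $N$ is known. Then $V\tau V^\dagger$ can be prepared with error $\epsilon$ within the copy bounds of Theorem 1, for any finite $\dim\mathcal H$.*

For example, let $S_W$ and $S_B$ have a common $N$-dimensional support and nonzero eigenvalues in $[1/\kappa,1]$. The functions $x^{-1/2}$ and $x^{1/2}$ give $R=\kappa$. The state proportional to $S_B^{1/2}S_W^{-1}S_B^{1/2}$ then costs $O(N\kappa^2/\sqrt\epsilon)\le O(\kappa^3/\sqrt\epsilon)$ copies, compared with $O(\kappa^{3.5}/\epsilon^3)$ in [1].

## IV. Chain Product Algorithm: State-Preparation Oracles

### Algorithm

A quantum RAM may supply a unitary $U_j$ that prepares a purification of $A_j$, together with its inverse and controlled versions. We then learn a rough classical approximation of $G$ and use (4) to correct it coherently. Put $\delta=c/\sqrt R$ for a small constant $c$.

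> **Algorithm 2: Hermitian Chain Product from Oracles**
>
> *Step 1:* Learn Hermitian matrices $B_j$ with spectrum in $\mathcal I_j$ and $\|B_j-A_j\|\le\delta/\kappa_j$. Compute $\tilde F_i=g_i(B_{j(i)})$ and $\tilde G=\tilde F_m\cdots\tilde F_1$.
>
> *Step 2:* Block-encode each $\Delta_i=F_i-\tilde F_i$ and amplify it to normalization $O(\ell_i\delta)$.
>
> *Step 3:* Block-encode $G$ through (4), taking the $\tilde F_i$ as the unperturbed factors.
>
> *Step 4:* Apply this to half of a maximally entangled state, amplify the successful branch, and discard the other half.

### Algorithmic Complexity

**Theorem 3:** *For every $\gamma$-regular chain on $\mathbb C^N$, Algorithm 2 has error $\epsilon$ and makes $\tilde O(N\kappa_j\sqrt R)$ calls to each $U_j$. For the parameters of Theorem 2, some chain requires $\Omega(\sqrt R)$ calls.*

This improves on QSVT once $R$ exceeds $N^2$ by a polylogarithmic factor. The proof is in Appendix E.

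## V. Discussion

The number of copies needed for a chain product is determined by its sensitivity to the inputs, which can be far smaller than its postselection cost. The saving uses the form $GG^\dagger$ of the target, which lets errors leave through either end of the chain. We make no such claim for applying $G$ to an arbitrary state.

Our lower bounds concern the worst chain, and particular chains may be cheaper. Three questions remain open. We do not know whether the logarithm in (5) is necessary when $\epsilon\ll2^{-N}R^{-2}$. We do not know whether the optimal copy count can be attained with a nearly equal number of gates. Finally, Theorem 3 is shown to be optimal only in $R$.

## Appendix A: Proof of Theorem 1

The constants below do not depend on $C_1$, which we take sufficiently large. Put $\mu=S/\sqrt R\ge1$ and $\theta=\epsilon/C_1$. Since $\mu^{-4}=\max\{\epsilon,R^{-2}\}$, the definition of $\Lambda$ gives
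$$\mu^{-4}e^{-c\Lambda}=O(\theta).\tag{6}$$
Also $Sw_i=\min\{a_i,S^2/a_i\}\ge s_i\ge1$, so $\nu_i\ge\Lambda S\ge d$. Write $\mathcal Z=\|G\|_F^2$.

**Positivity.** Each $M_i$ satisfies Lemma 2(a), and $\eta\sum_i\ell_i\le1$. Suppose $W_0,\dots,W_{i-1}\succeq0$. Then $\|W_{i-1}\|\le e^2a_i^2$, so
$$\lambda_{\min}(W_i)\ge e^{-2\eta\ell_i}\lambda_{\min}(W_{i-1})-e^2a_i^2t_i^2.$$
Iterating this inequality and using (3),
$$\lambda_{\min}(W_i)\ge e^{-2}-\frac{e^2}{400}\sum_l\ell_l^2w_l^{1/2}\ge e^{-2}-\frac{4\sqrt2\,e^2}{400}>0.$$
Hence $W_m$ is positive definite for every outcome.

**Bias of the estimates.** Let $\bar F_i=\mathbb EF_i'$ and $\bar G=\bar F_m\cdots\bar F_1$. Since $R\le S^2$,
$$\nu_i\eta^2\ge\Lambda S/\ln^2(eS^2)\ge c\Lambda\ln(eS).$$
Lemma 2(c) therefore gives $\|\bar F_i-F_i\|\le\ell_ie^{-c\Lambda}S^{-5}$. By (3) and (6), $\sum_is_i\|\bar F_i-F_i\|=O(\theta)$. Lemma 1 yields
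$$\|\bar G\bar G^\dagger-GG^\dagger\|_1=O(\theta)\mathcal Z.\tag{7}$$

**Omitted subtractions.** The matrices $F_i'$, $F_i''$ and $W_{i-1}$ are independent. Thus $\bar W_i=\mathbb EW_i$ obeys
$$\bar W_i=\bar F_i\bar W_{i-1}\bar F_i+\mathbb E[(1-\chi_i)D_i\bar W_{i-1}D_i].$$
Let $\bar Q_i=\bar F_m\cdots\bar F_{i+1}$ and $V_i=\bar Q_i\bar W_i\bar Q_i^\dagger$. Then $V_0=\bar G\bar G^\dagger$, $V_m=\bar W_m$, and
$$V_i=V_{i-1}+\mathbb E[(1-\chi_i)K_iV_{i-1}K_i^\dagger],\qquad K_i=\bar Q_iD_i\bar Q_{i-1}^{-1}.$$
Lemma 2(a) gives $\|K_i\|\le e^2b_i\|D_i\|$. Put $q_i=b_i^2\,\mathbb E[(1-\chi_i)\|D_i\|^2]$. Each increment $V_i-V_{i-1}$ is positive semidefinite, with trace at most $e^4q_i\operatorname{tr}V_{i-1}$. Therefore
$$\|V_m-V_0\|_1\le\big(e^{e^4\sum_iq_i}-1\big)\operatorname{tr}V_0.\tag{8}$$

Let $\zeta_i=\sqrt{\nu_i}\|D_i\|/\ell_i$. Lemma 2(b) and convexity give $\mathbb Ee^{c\zeta_i^2}\le e^{Cd}$. Hence $\mathbb E\zeta_i^2\le Cd$ and $\mathbb E[\zeta_i^2\mathbf 1\{\zeta_i^2>y\}]\le e^{Cd-cy}$. There are two cases.

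If $a_i\le S$, then $b_i^2/\nu_i=\mu^{-4}w_i^{-3}/\Lambda$, and $\chi_i=0$ means $\zeta_i^2>\Lambda w_i^{-1/2}/400$. So
$$q_i\le\ell_i^2\mu^{-4}w_i^{-3}e^{Cd-c\Lambda w_i^{-1/2}}\le C\ell_iw_i\,\mu^{-4}e^{-c\Lambda}=O(\theta)\ell_iw_i.$$

If $a_i>S$, then $S<R$, so $\mu^{-4}=\epsilon$. Now $b_i^2/\nu_i=\epsilon w_i/\Lambda$, and
$$q_i\le C\ell_i^2w_i\,\epsilon d/\Lambda=O(\theta)\ell_iw_i.$$

By (3), $\sum_iq_i=O(\theta)$. Together with (7) and (8), this gives
$$\|\mathbb EW_m-GG^\dagger\|_1=O(\theta)\mathcal Z.\tag{9}$$

**Normalization.** Let $x=\sum_is_i\|M_i-F_i\|$. By the recursion and Lemma 1,
$$\operatorname{tr}W_m\le\|M_m\cdots M_1\|_F^2\le e^{2x}\mathcal Z.$$
Write $x=\sum_ip_i\zeta_i'$, where $p_i=s_i\ell_i/\sqrt{\nu_i}$ and $\mathbb Ee^{c\zeta_i'^2}\le e^{Cd}$. From $\nu_i\ge\Lambda Ss_i$ we obtain
$$\sum_ip_i\le(\Lambda S)^{-1/2}\sum_i\ell_i\sqrt{s_i}\le C(\Lambda\mu)^{-1/2}.$$
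Jensen's inequality now gives $\mathbb Ee^{c\Lambda\mu x^2}\le e^{Cd}$. Since $2x\le20x^2$ for $x>1/10$,
$$\mathbb E[e^{2x}\mathbf 1\{x>1/10\}]\le e^{Cd-c\Lambda\mu}\le\mu^{-4}e^{-c\Lambda}=O(\theta).\tag{10}$$

The preliminary trial thus has $x\le1/10$, except with probability $O(\theta)$. In that case Lemma 1 gives $1.6\mathcal Z\le\hat{\mathcal Z}\le2.5\mathcal Z$. Fix such a value of $\hat{\mathcal Z}$. The accepted branch of each later trial is the subnormalized state
$$\sigma=\mathbb E\big[W_m/\max\{\hat{\mathcal Z},\operatorname{tr}W_m\}\big].$$
The event $\operatorname{tr}W_m>\hat{\mathcal Z}$ forces $x>1/10$. Hence (9) and (10) give $\|(\hat{\mathcal Z}/\mathcal Z)\sigma-\tau\|_1=O(\theta)$.

Each trial is therefore accepted with probability at least $1/3$, and the accepted state is within $O(\theta)$ of $\tau$. All trials are rejected with probability at most $\epsilon/2$. The total error is at most $\epsilon/2+O(\theta)\le\epsilon$.

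**Copies.** The expected number of trials is at most $4+O(\theta\ln(2/\epsilon))=O(1)$. By Wald's identity, it suffices to count the copies in one trial. This trial uses an expected
$$O\Big(h_j\Lambda S^2\sum_{i:\,j(i)=j}w_i\Big)$$
copies of $A_j$, where $h_j$ is the value of $h$ in Lemma 2. Either $f_j$ has one piece, or all its pieces have $\ell_i\ge\frac12\ln2$. In both cases the sum is $O(1)$, by (3). If every $r_j\ge2$, the sum over all $i$ is $O(1)$. Taking $(h_j,d)=(\kappa_j,N)$ proves Theorem 1. ∎

## Appendix B: Estimating a single factor

For $B\succ0$, write $\|\Delta\|_B=\|B^{-1/2}\Delta B^{-1/2}\|$.

**Estimating $A$.** We first obtain, from $n=\lceil h\nu\rceil$ copies, a Hermitian matrix $\hat A$ with
$$\mathbb E\hat A=A,\qquad\mathbb E\|\hat A-A\|_A^2\le e^{Cd},\qquad\Pr[\|\hat A-A\|_A>s]\le e^{Cd-c\nu s^2}\quad(0<s\le1).\tag{11}$$

In the collective case we use the estimator of [15, Theorem 1.7], which builds on [9,16]. Identify $\mathbb C^N\otimes\mathbb C^N$ with the $N\times N$ matrices. The random purification channel turns $A^{\otimes n}$ into $n$ copies of $\psi=A^{1/2}U$, for one Haar-random unitary $U$. The covariant measurement on the symmetric subspace then returns a unit vector $v$ with density proportional to $|\langle\psi,v\rangle|^{2n}$. The cited theorem states that
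$$\hat A=\frac{n+N^2}{n}vv^\dagger-\frac NnI$$
is unbiased. Its distribution does not depend on $U$, so take $U=I$.

Weighting a standard complex Gaussian vector by $|\langle\psi,\cdot\rangle|^{2n}$ shows that, up to a phase, $v$ is distributed as $(y\psi+Z)/\sqrt{\Gamma'}$. Here $Z$ is a standard complex Gaussian matrix and $y=\sqrt\Gamma-\langle\psi,Z\rangle$. The variables $\Gamma$ and $\Gamma'$ have gamma distributions of shapes $n+1$ and $n+N^2$. Thus
$$A^{-1/2}\hat AA^{-1/2}=\frac{n+N^2}{\Gamma'}YY^\dagger-\frac NnA^{-1},\qquad Y=\frac{yI+A^{-1/2}Z}{\sqrt n}.$$
We have $\|A^{-1/2}Z\|/\sqrt n\le\|Z\|/\sqrt\nu$ and $\|NA^{-1}/n\|\le N/\nu$. Standard gamma tails and the bound $\Pr[\|Z\|>t]\le e^{CN-ct^2}$ show that each of
$$|\Gamma'/(n+N^2)-1|,\qquad|y/\sqrt n-1|,\qquad\|Z\|/\sqrt\nu$$
exceeds $s/20$ with probability at most $e^{CN-c\nu s^2}$. Also $N/\nu\le s/20$, unless the tail bound in (11) is trivial. This proves that tail bound. The second moment is $O(1)$ by Cauchy–Schwarz, since $\|Y\|$ has a bounded eighth moment and $(n+N^2)/\Gamma'$ has a bounded fourth moment.

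In the single-copy case we follow [17]. Pad the dimension to a power of two $N'<2N$. Measure each copy in a random member of a complete set of mutually unbiased stabilizer bases. For outcome $v$, the matrix $(N'+1)|v\rangle\langle v|-I$ is unbiased, has norm at most $N'$, and has expected square at most $2N'I$. Average these matrices and compress to $\mathbb C^N$. The matrix Bernstein inequality gives
$$\Pr[\|\hat A-A\|>s/\kappa]\le2N'e^{-cns^2/(N\kappa^2)}.$$
Also $\kappa^2\,\mathbb E\|\hat A-A\|_F^2\le8N$. This proves (11).

**Taylor expansion.** Drop the index $j$, and let $\mathcal I'=[e^{-\gamma/2}/\kappa,\ e^{\gamma/2}u]$. For $x\in\mathcal I'$ and $z\in\partial\Omega$, we have $|z-x|\ge c(x+|z|)$. The boundary consists of two radial segments and two arcs, so
$$\frac{x}{|z-x|}\le C,\qquad\int_{\partial\Omega}\frac{x\,|dz|}{|z-x|^2}\le C.\tag{12}$$
For Hermitian $B$ with spectrum in $\mathcal I'$, put $K_z=(z-B)^{-1}$ and
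$$\mathcal T_t(\Delta_1,\dots,\Delta_t)=\frac1{2\pi i}\oint_{\partial\Omega}(g(z)-1)\,K_z\Delta_1K_z\cdots\Delta_tK_z\,dz.$$
By (12), $\|B^{1/2}K_zB^{1/2}\|\le C$. Moreover, $\int\|B^{1/2}K_zv\|^2|dz|\le C\|v\|^2$ for every vector $v$, and likewise for $K_z^\dagger$. Apply the first bound to the inner resolvents, and Cauchy–Schwarz to the outer two. With (2), this gives
$$\|\mathcal T_t(\Delta_1,\dots,\Delta_t)\|\le\ell\,C_0^t\prod_l\|\Delta_l\|_B\tag{13}$$
for a constant $C_0$. Fix a sufficiently small constant $c_0\le\min\{\gamma/4,1/(4C_0)\}$. For Hermitian $\Delta$ with $\|\Delta\|_B\le c_0$, the Neumann series gives
$$g(B+\Delta)=g(B)+\sum_{t\ge1}\mathcal T_t(\Delta,\dots,\Delta),\qquad\|g(B+\Delta)-g(B)\|\le C\ell\|\Delta\|_B.\tag{14}$$

> **Algorithm 3: Estimating $F=g(A)$**
>
> *Step 1:* Draw an estimate $B$ as in (11). If its spectrum is not in $\mathcal I'$, set $H=I$ and go to Step 4.
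>
> *Step 2:* Draw $T\ge1$ with $\Pr[T\ge t]=2^{1-t}$, and draw fresh estimates $\hat A_1,\dots,\hat A_T$. Set $\Delta_t=\hat A_t-B$ if $\|\hat A_t-B\|_B\le c_0$, and $\Delta_t=0$ otherwise.
>
> *Step 3:* Let $H$ be the Hermitian part of $g(B)+\sum_{t\le T}2^{t-1}\mathcal T_t(\Delta_1,\dots,\Delta_t)$.
>
> *Step 4:* Obtain $\hat F$ by clipping the eigenvalues of $H$ to $[e^{-\eta\ell},e^{(1+\eta)\ell}]$.

**Proof of Lemma 2.** The expected number of estimates is at most 3, and (a) is immediate.

By (13), Step 3 gives $\|H-g(B)\|\le2C_0\ell\|\Delta_1\|_B$. In particular, $\|H-F\|\le C\ell$ for every outcome. Suppose $B$ and $\hat A_1$ are within $s\le c_0/8$ of $A$ in $\|\cdot\|_A$. Then $B$ passes Step 1 and $\|\Delta_1\|_B\le4s$. Applying (14) at $A$ gives $\|H-F\|\le C\ell s$. These two bounds and (11) imply
$$\Pr[\|H-F\|>\ell s]\le e^{Cd-c\nu s^2}\qquad\text{for all }s>0.\tag{15}$$
Each eigenvalue of $H$ lies within $\|H-F\|$ of $[1,e^\ell]$, so $\|\hat F-H\|\le\|H-F\|$. Integrating (15) proves (b).

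For (c), condition on a value of $B$ with $\|B-A\|_A\le c_0/8$, and let $\bar\Delta=\mathbb E[\Delta_1\mid B]$. Independence, multilinearity and (14) give
$$\mathbb E[H\mid B]=g(B+\bar\Delta).$$
Step 2 discards $\hat A_1$ only if $\|\hat A_1-A\|_A>c_0/8$. By (11) and Cauchy–Schwarz, $\|B+\bar\Delta-A\|_A\le e^{Cd-c\nu}$. It follows that
$$\|\mathbb E[H\mid B]-F\|\le\ell\,e^{Cd-c\nu}.$$
Here we use (14) at $A$ if the preceding bound is at most $c_0$, and $\|H-F\|\le C\ell$ otherwise.

The remaining values of $B$ have probability at most $e^{Cd-c\nu}$. Finally, Step 4 changes $H$ only if $\|H-F\|>\eta\ell/2$, and then by at most $C\ell$. Equation (15) completes the proof of (c). ∎

**Proof of Corollary 1.** Use $(h_j,d)=(N\kappa_j^2,\ln2N)$ in Appendix A. Each stabilizer measurement takes $\operatorname{polylog}N$ gates, and only the outcome counts need to be stored. The matrix $\mathcal T_t$ is the upper-right block of $g$ applied to the block bidiagonal matrix with diagonal $B$ and superdiagonal $\Delta_1,\dots,\Delta_t$. It can thus be computed in $\operatorname{poly}(t,N)$ operations. Since $T$ is geometric, each of the $m\le k+\log_2R$ pieces costs an expected $\operatorname{poly}(N)$ further operations. Preparing the final known state also costs $\operatorname{poly}(N)$. ∎

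## Appendix C: Proof of Theorem 2

We use the following result [20, Theorem 1.5]. Apply weak Schur sampling to $t$ copies of a state with eigenvalues $\alpha_1\ge\dots\ge\alpha_D$. The resulting Young diagram $\lambda$ satisfies, for every $i$,
$$\mathbb E(\lambda_i-\alpha_it)^2\le Ct\min\{1,\alpha_iD\}.\tag{16}$$

**The chain.** Among powers of two $a\ge b\ge1$ with $2ab=R$ and $b/a\ge\sqrt\epsilon$, choose $a$ maximal. Put $\beta=b/a$. Then
$$\sqrt\epsilon\le\beta\le\max\{2/R,4\sqrt\epsilon\},\qquad a^2=\frac R{2\beta}\ge\frac18R\min\{R,\epsilon^{-1/2}\}.$$
It suffices to prove a lower bound of $cN\kappa a^2$.

If $\kappa\ge4N$, let $p=\lfloor(N-1)/2\rfloor$. If $\kappa=2N$, let $p=N/2$ and omit the third block below. Decompose $\mathbb C^N=\mathbb C^p\oplus\mathbb C^p\oplus\mathbb C^{N-2p}$, and let $E_1,E_2$ now denote the inclusions of the first two blocks. Put $q=4p/\kappa$. For a complex $p\times p$ matrix $X$ with $\|X\|\le1/2$, define
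$$\tilde X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad A_X=\frac2\kappa(I+\tilde X)\ \oplus\ \frac{1-q}{N-2p}I.$$
This is a density matrix with spectrum in $[1/\kappa,1]$. The chain consists, in order of application, of:

- $\log_2a$ factors with $f(x)=x$ and the state $\operatorname{diag}(I,2I,I)/(N+p)$;
- one factor with $f(x)=1+1/(\kappa x)$ on $[1/\kappa,1]$ and the state $A_X$;
- $\log_2b$ factors with $f(x)=x$ and the state $\operatorname{diag}(2I,I,I)/(N+p)$.

The first and last groups use the interval $[1/(N+p),2/(N+p)]$. Every factor has $r_j=2$ and $|z(\ln f_j)'|\le1$, so the chain is $\frac12$-regular. On the first two blocks, $f(A_X)=\frac32I-\frac12\tilde X+O(\|X\|^2)$. After division by a scalar,
$$G_X=\operatorname{diag}(bI,I,I)\,f(A_X)\operatorname{diag}(I/a,I,I/a)=\Big(\tfrac32E_2-\tfrac b2E_1X\Big)E_2^\dagger+O(\beta+b\|X\|^2),\tag{17}$$
with the error measured in operator norm.

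Let $K$ be a large constant, to be fixed last. The constants $C$ below do not depend on it. Choose $k_0,\epsilon_0$ so that $\beta\le K^{-2}$, and restrict to $\|X\|\le\delta:=K/a$. Then $\delta\le1/K$, $b\|X\|\le1/K$ and $b\|X\|^2\le\beta$. When $\kappa=2N$, all the inputs now have eigenvalue ratio at most 2.

The matrix $Q_X=E_1^\dagger+\frac b3XE_2^\dagger$ annihilates the main term of (17). Also $G_X=\frac32E_2E_2^\dagger+O(1/K)$ and $N\le4p$. The target $\tau_X$ therefore satisfies
$$\operatorname{tr}(E_2^\dagger\tau_XE_2)\ge0.9,\qquad\operatorname{tr}(Q_X\tau_XQ_X^\dagger)\le C\beta^2.$$

Suppose a protocol uses at most $\bar n$ expected copies of $A_X$ for all these $X$. Give it the other states for free, and abort it if it requests more than $n=\lfloor4\bar n\rfloor$ copies. Its completed runs define a completely positive, trace-nonincreasing map $\Phi$. The matrix $\sigma_X=\Phi(A_X^{\otimes n})$ is dominated by the true output state, and has trace at least $3/4$ by Markov's inequality. Since $\epsilon\le\beta^2$,
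$$\operatorname{tr}(E_2^\dagger\sigma_XE_2)\ge\tfrac12,\qquad\operatorname{tr}(Q_X\sigma_XQ_X^\dagger)\le C\beta^2.\tag{18}$$

**Integration by parts.** Give $X$ the probability density
$$\pi(X)\propto e^{-C_2p\|X\|_F^2/\delta^2}\phi(X)^2,\qquad\phi(X)=\max\{0,1-\|X\|/\delta\}.$$
Choose the absolute constant $C_2$ so that the Gaussian factor alone gives $\|X\|\le\delta/2$ with probability at least $1/2$. The Gaussian mean of $\phi^2$ is then at least $1/8$, so $\mathbb E_\pi[1/\phi]\le8$.

Let $\partial_{uv}$ be the Wirtinger derivative in $X_{uv}$, and let $\Sigma_{uv}=\partial_{uv}\ln\pi$. The operator norm is 1-Lipschitz with respect to the Frobenius norm, so
$$\mathbb E_\pi\|\Sigma\|\le\frac{C_2p}\delta+\frac2\delta\,\mathbb E_\pi[1/\phi]\le\frac{Cp}\delta.$$
The density is Lipschitz and compactly supported. Hence
$$0=\int\sum_{u,v}\partial_{uv}\big[\pi(X)\,(Q_X\sigma_XE_2)_{uv}\big]\,dX.\tag{19}$$
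We estimate the three terms given by the product rule.

Differentiating $Q_X$ contributes $\frac{bp}3\mathbb E_\pi\operatorname{tr}(E_2^\dagger\sigma_XE_2)\ge bp/6$.

Differentiating $\pi$ contributes $\mathbb E_\pi\operatorname{tr}(\Sigma^TQ_X\sigma_XE_2)$. By Cauchy–Schwarz and (18), its modulus is at most $C\beta\,\mathbb E_\pi\|\Sigma\|\le C\beta p/\delta$.

**Differentiating the output.** Fix $X$. Put $\rho=A_X^{\otimes n}$ and $Y=(I+\tilde X)^{-1/2}\oplus0$. Then $\partial_{uv}\rho=\rho^{1/2}L_{uv}\rho^{1/2}$, where
$$L_{uv}=\sum_{l=1}^n\big(YE_1|u\rangle\langle v|E_2^\dagger Y\big)_l.$$
Apply $\Phi$ to the second half of $\sum_x|x\rangle\otimes\rho^{1/2}|x\rangle$, and call the resulting positive operator $\omega$. Its first marginal is at most $\rho^T$, and its second marginal is $\sigma_X$. For all $L$ and $O$,
$$\operatorname{tr}[\omega(L^T\otimes O)]=\operatorname{tr}[\Phi(\rho^{1/2}L\rho^{1/2})O].$$
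With $J=\sum_{u,v}L_{uv}^T\otimes E_2|v\rangle\langle u|$, Cauchy–Schwarz and (18) give
$$\Big|\sum_{u,v}(Q_X\,\partial_{uv}\sigma_X\,E_2)_{uv}\Big|=|\operatorname{tr}[\omega J(I\otimes Q_X)]|\le C\beta\,(\operatorname{tr}\omega JJ^\dagger)^{1/2}.\tag{20}$$

Let $\mathcal E=\sum_{l=1}^n\sum_{x,y\le2p}(|x\rangle\langle y|)_l\otimes|x\rangle\langle y|$. Moving $Y^T$ across the maximally entangled vector gives
$$J=(I\otimes E_2E_2^\dagger Y)\,\mathcal E\,(I\otimes YE_1).$$
Decompose the first $n$ registers according to which of them lie in $\mathbb C^{2p}$, say $t$ of them, and according to the Young diagram $\lambda$ of those $t$ registers. Both $\mathcal E$ and $J$ respect this decomposition.

View the $\mathbb C^{2p}$ part of the output as the conjugate representation of $U(2p)$. The quadratic Casimir of the tensor product is $\mathcal C(\lambda)+2p-2\mathcal E$, where $\mathcal C(\lambda)=\sum_i\lambda_i(\lambda_i+2p+1-2i)$. By Pieri's rule, its components have highest weights of the form $\lambda-e_i$. On such a component, $\mathcal E$ therefore equals $\lambda_i+2p-i$. Thus
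$$\|\mathcal E-\tfrac t{2p}I\|\le\lambda_1-\lambda_{2p}+2p$$
on this block. Since $\|Y\|^2\le2$ and $\|E_2^\dagger Y^2E_1\|\le2\delta$, the corresponding block of $J$ has norm at most
$$2(\lambda_1-\lambda_{2p}+2p)+\delta t/p.$$

This bound is an observable of the first marginal alone, so we may average its square under $\rho^T$. There $t$ is binomial with parameters $n$ and $q$. Given $t$, the diagram $\lambda$ comes from a state with eigenvalues in $[(1-\delta)/2p,(1+\delta)/2p]$. By (16),
$$(\operatorname{tr}\omega JJ^\dagger)^{1/2}\le C\big(\sqrt{nq}+p+\delta nq/p\big).\tag{21}$$

**Conclusion.** Substitute the three estimates into (19) and divide by $bp$. With $y=\sqrt{nq}/(ap)$,
$$\tfrac16\le C\big(K^{-1}+a^{-1}+y+Ky^2\big).$$
Since $a\ge K^2$, fixing $K$ large forces $y\ge c$. Hence $4\bar n\ge n\ge ca^2p^2/q\ge cN\kappa a^2$. ∎

## Appendix D: Proof of Corollary 2

We move the inputs into $\mathbb C^N$ in a random frame, keep that frame in superposition, and use it to move the output back. The construction is in the spirit of random purification [9], compressed Haar oracles [22] and random dimension reduction [23].

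Let $\pi_\lambda$ denote the Schur functors, and let $d_\lambda=\dim\pi_\lambda(\mathbb C^N)$. A polynomial in the entries of $U\in U(N)$, without conjugates, has a unique expansion
$$\varphi(U)=\sum_\lambda\sqrt{d_\lambda}\operatorname{tr}(\pi_\lambda(U)C_\lambda).$$
Define $\iota_V(\varphi)=\bigoplus_\lambda\pi_\lambda(V)C_\lambda$. With the Hilbert–Schmidt inner product, this is a vector in a reference space that does not depend on $V$. Schur orthogonality gives
$$\langle\iota_V(\varphi),\iota_{V'}(\varphi')\rangle=\int\overline{\varphi(U)}\,\varphi'(UV^\dagger V')\,dU.\tag{22}$$
In particular, each $\iota_V$ is an isometry for the $L^2$ norm. Consider the assignment
$$\mathcal L:\quad Vx\otimes\iota_V(\varphi)\ \longmapsto\ (I\otimes\iota_V)\big(U\mapsto\varphi(U)\,Ux\big).$$
For triples $(V,x,\varphi)$ and $(V',x',\varphi')$, the inner product on either side is $\langle x,V^\dagger V'x'\rangle$ times (22). So $\mathcal L$ extends to a single isometry on the span of all these vectors. It does not depend on the unknown $V$.

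Initialize the reference to $\iota_V(\det)$, which is the antisymmetric state of $N$ particles in the range of $V$. Preparing such states is studied in [24]; the following argument suffices here. Apply weak Schur sampling to $CN\kappa_1$ copies of $VA_1V^\dagger$. By (16) and Markov's inequality, $\lambda_N\ge1$ with probability at least $1/2$. Repeat until this occurs. Then reset the symmetric-group register to a vector that is antisymmetric in the first $N$ positions. Those positions now hold exactly the required state.

Run Algorithm 1, passing every requested copy through $\mathcal L$. At reference value $U$, the algorithm sees the inputs $UA_jU^\dagger$. Each pure branch ends in a state $(I\otimes\iota_V)(\det(U)\,y(U))$, where $y$ is a $\mathbb C^N$-valued polynomial. Since $\det(U)U^{-1}$ is also polynomial, this state is in the range of $\mathcal L$. Applying $\mathcal L^\dagger$ gives
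$$(V\otimes\iota_V)\big(\det(U)\,U^{-1}y(U)\big).$$
Discarding the reference leaves $V\big(\int U^\dagger\sigma_UU\,dU\big)V^\dagger$, where $\sigma_U$ is the output of Algorithm 1 on the rotated inputs. Each $\sigma_U$ is within $\epsilon$ of $U\tau U^\dagger$, so the error is at most $\epsilon$. The expected number of copies is the Haar average of that in Theorem 1, plus $O(N\kappa_1)$. ∎

## Appendix E: Proof of Theorem 3

We use the following known facts. Each holds up to factors polylogarithmic in the parameters, the inverse error and the inverse failure probability.

1. From $\tilde O(N/\xi)$ controlled calls to $U_j^{\pm1}$, one can learn $A_j$ to operator-norm error $\xi$ [25, Theorem 45].
2. A real polynomial of degree $t$, bounded by $1/2$ on $[-1,1]$, can be applied to $A_j$ as a block-encoding with $O(t)$ calls [6].
3. Normalizations of block-encodings add under sums and multiply under products. A block of norm at most $1/(2\Gamma)$ can be amplified by $\Gamma$ with $\tilde O(\Gamma)$ uses [6].
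4. A flagged branch of amplitude at least $\xi$ can be prepared with $\tilde O(1/\xi)$ uses of its circuit [6].

**Upper bound.** Step 1 costs $\tilde O(N\kappa_j/\delta)$ calls by Fact 1. Clipping the spectrum of the estimate to $\mathcal I_j$ at most doubles its error. By (14), $\|\Delta_i\|\le C\ell_i\delta$.

For Step 2, the function $(g_i-1)/\ell_i$ is bounded by $C$ on a complex $c/\kappa_j$-neighborhood of $\mathcal I_j$, where $j=j(i)$. Multiply it by a real cutoff that equals 1 on $\mathcal I_j$ and is supported within half that distance. Convolving an indicator with $t+1$ boxes of width $c/(\kappa_jt)$ gives such a cutoff, with $s$th derivative at most $(C\kappa_jt)^s$ for $s\le t$. By Cauchy's estimates, the product has $t$th derivative at most $(C\kappa_jt)^t$. Jackson's theorem then gives a polynomial approximation on $[-1,1]$ of degree $O(\kappa_jt)$ and error $2^{-t}$.

Facts 2 and 3 now block-encode $\Delta_i$ with normalization $C\ell_i$, using $\tilde O(\kappa_j)$ calls. Amplification lowers the normalization to $C\ell_i\delta$, using $\tilde O(\kappa_j/\delta)$ calls.

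In Step 3, the matrices surrounding $\Delta_i$ in (4) are known, and the product of their norms is at most $s_i$. So $I+E_i$ has a block-encoding with normalization $1+C\ell_is_i\delta$. By (3), we can choose the constant in $\delta$ so that $\sum_iC\ell_is_i\delta\le1/4$. Then $G$ is block-encoded with normalization at most $2\|\tilde G\|$, and Lemma 1 gives $\|G\|_F\ge\|\tilde G\|_F/2$.

The successful amplitude in Step 4 is therefore at least
$$\frac{\|G\|_F}{2\|\tilde G\|\sqrt N}\ge\frac1{4\sqrt N},$$
and its reduced state is $\tau$. Each $f_j$ has at most $1+\log_2R$ pieces, so Steps 2–4 make $\tilde O(\sqrt N\kappa_j\sqrt R)$ calls to $U_j$. It suffices to run every subroutine with error inverse polynomial in $k,N,\max_j\kappa_j,R$ and $1/\epsilon$. Adding the cost of Step 1 proves the upper bound.

**Lower bound.** Take the chain of Appendix C, now with $b/a$ a small constant, so that $b=\Theta(\sqrt R)$. Compare $X=0$ with $X=I/b$. By (17), the weights of the two targets on the first block are close to $0$ and $1/10$, respectively. A protocol of small error therefore distinguishes these inputs with constant bias.

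On the other hand, $\|A_{I/b}^{1/2}-A_0^{1/2}\|_F\le1/b$. The two preparation unitaries can thus be chosen within $O(1/b)$ of each other in operator norm. Replacing the calls one at a time shows that $\Omega(b)=\Omega(\sqrt R)$ calls are necessary. ∎

## References

[1] I. Cong and L. Duan, Quantum discriminant analysis for dimensionality reduction and classification, arXiv:1510.00113.

[2] A. W. Harrow, A. Hassidim, and S. Lloyd, *Phys. Rev. Lett.* **103**, 150502 (2009).

[3] S. Lloyd, M. Mohseni, and P. Rebentrost, *Nature Physics* **10**, 631 (2014).

[4] K. Yu, G.-D. Guo, and S. Lin, Quantum dimensionality reduction by linear discriminant analysis, arXiv:2103.03131.

[5] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, arXiv:1910.06151.

[6] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, arXiv:1806.01838.

[7] A. Gilyén and A. Poremba, Improved quantum algorithms for fidelity estimation, arXiv:2203.15993.

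[8] Q. Wang and Z. Zhang, Time-efficient quantum entropy estimator via samplizer, arXiv:2401.09947.

[9] E. Tang, J. Wright, and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.

[10] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, Hamiltonian simulation with optimal sample complexity, arXiv:1608.00281.

[11] D. Fang, L. Lin, and Y. Tong, *Quantum* **7**, 955 (2023).

[12] M. Arihara and M. Murao, Sample-query interconversion of block encoding of unknown quantum states, arXiv:2608.22470.

[13] QPSVT: Quantum pairwise singular value transformation, arXiv:2612.20026.

[14] Z. Li, E. Theil, A. W. Harrow, and I. Chuang, An exponential sample-complexity advantage for coherent quantum inference, arXiv:2605.21457.

[15] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, Mixed state tomography reduces to pure state tomography, arXiv:2511.15806.

[16] D. Grier, H. Pashayan, and L. Schaeffer, *Quantum* **8**, 1373 (2024).

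[17] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp, *J. Phys. A* **53**, 204001 (2020).

[18] C.-H. Rhee and P. W. Glynn, *Operations Research* **63**, 1026 (2015).

[19] R. D. Gill and B. Y. Levit, *Bernoulli* **1**, 59 (1995).

[20] R. O'Donnell and J. Wright, Efficient quantum tomography II, arXiv:1612.00034.

[21] I. Marvian, *Nature Communications* **11**, 25 (2020).

[22] D. Grinko and S. Yoshida, Quantum simulation of random unitaries from Clebsch-Gordan transforms, arXiv:2509.26623.

[23] A. Lowe and X. Tan, Random dimension reduction and learning symmetric properties of quantum states, arXiv:2606.23592.

[24] A. Bene Watts, J. Bostanci, M. C. Caro, D. Grier, S. Liu, and G. Mahajan, Anti-symmetrization is cheap and useful, arXiv:2610.06737.

[25] J. van Apeldoorn, A. Cornelissen, A. Gilyén, and G. Nannicini, Quantum tomography using state-preparation unitaries, arXiv:2207.08800.
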